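# THE COMPUTATIONAL PRICE OF REMOVING IRRELEVANT REGRESSORS BY CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

*Abstract*—Least squares cross-validation can smooth irrelevant regressors out of a kernel regression, provided that its minimizer is found. We determine how much searching is needed. Take $n$ observations on a bounded response and $p$ independent balanced binary regressors, where $p$ is at most polynomial in $n$ and a fixed number of regressors are relevant. Let $k$ be the largest number of regressors that ever have to be admitted together for the fit to improve. For every such regression function, finding the relevant regressors takes $\max(1,p^{k-1}/n^2)$ gradients of the cross-validation function, up to logarithmic factors. The lower bound covers every search that sees only the criterion and its derivatives and tolerates errors within a logarithmic factor of the sampling noise. The matching search also handles unbalanced categorical regressors. For unrestricted algorithms and worst-case ordered or continuous data, minimizing the criterion is NP-hard, and under the strong exponential time hypothesis the exponent of all-subsets search cannot be improved.

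## I. Introduction and Background

Hall, Li, and Racine (2007) showed that cross-validation drives the bandwidths of independent irrelevant regressors to their upper limits, and concluded that there is no need to pretest. The attraction is that a search over subsets of regressors appears to be replaced by the minimization of one smooth function. Their theorem concerns the global minimizer, however. So does the extension to bandwidth matrices by Conn and Li (2019), who compute by gradient descent and leave global minimization for future work. This paper asks whether the subset search has really disappeared.

The answer depends on an integer $k$, the order of the regression function. A pure interaction of three regressors, for example, has order 3. For independent balanced binary regressors, and for searches guided by the criterion, we find a sharp transition.

- If $n\ge p^{(k-1)/2}$, polylogarithmically many gradients identify the relevant regressors, even when every marginal pretest is powerless.
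- Below this sample size, about $p^k/n^2$ values or partial derivatives of the criterion are necessary and sufficient.

Written out directly, each value or partial derivative has about $n^2$ terms. Below the transition a successful search therefore processes about $p^k$ terms, which is the order of the number of groups of $k$ regressors.

The closest work on optimization is that of Liu and Ruan (2020) and Ruan, Liu, and Jordan (2021, 2025). They study other kernel criteria and give conditions under which stationary points recover main effects and interactions. Thresholding derivatives with respect to bandwidths goes back to Lafferty and Wasserman (2008), and Damian, Lee, and Bruna (2025) use pairwise statistics to find high-order structure in Gaussian index models.

For balanced binary regressors our order is the "leap" of Abbe, Boix-Adserà, and Misiakiewicz (2023). Our lower bound borrows the adversary argument of statistical query theory (Kearns, 1998), in which about $p^k/n$ correlations of accuracy $n^{-1/2}$ are needed (Joshi, Misiakiewicz, & Srebro, 2024). That theory does not cover cross-validation, which is a nonlinear function of the whole sample and, as we show, beats that count by a factor of about $n$. Our main technical task is to control the criterion at all bandwidths, from the sample mean to the nearest neighbor rule.

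Section II gives the matching bounds, section III treats unrestricted algorithms, and the appendix contains the proofs.

## II. Searches Guided by the Cross-Validation Function

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be i.i.d. copies of $(X,Y)$, where $X$ has $p$ discrete components. For a set $A$ of indices, $X_A$ is the corresponding subvector. The relevant regressors are $\bar X=X_{\mathcal R}$, for an unknown set $\mathcal R$ of size $r\ge1$. Put $g(X)=E(Y|X)$ and $u=Y-g(X)$. For a constant $c_0$, we assume that

$$
\begin{aligned}
&(\bar X,Y)\text{ has a fixed law, }\bar X\text{ takes finitely many values, and }|Y|\le1;\\
&\text{the other regressors are independent of each other and of }(\bar X,Y);\quad 2r\le p\le n^{c_0}.
\end{aligned}\tag{1}
$$

For $A\subsetneq\mathcal R$, let $k(A)$ be the smallest size of a set $S\subset\mathcal R\setminus A$ such that $E(Y|X_{A\cup S})\ne E(Y|X_A)$. We assume that no relevant regressor is redundant, that is,

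$$k(A)<\infty\quad\text{for every }A\subsetneq\mathcal R.\tag{2}$$

The *order* of the model is $k=\max_A k(A)$. With independent fair signs as regressors, $x_1+x_1x_2$ has order 1 and $x_1+x_2x_3x_4$ has order 3.

We use the discrete kernel of Hall et al. (2007), with smoothing parameters $\lambda_s=e^{-t_s}$ and $t\in[0,\infty)^p$:

$$K_t(x,x')=\exp\Big\{-\sum_s t_s\,d_s(x,x')\Big\},\qquad d_s(x,x')=I(x_s\ne x'_s).\tag{3}$$

Regressor $s$ is smoothed out when $t_s=0$. The estimator is $\hat g_t(x)=\sum_jY_jK_t(x,X_j)/\sum_jK_t(x,X_j)$, and its error is $ISE(t)=\int(\hat g_t-g)^2dP_X$. The criterion is

$$CV(t)=\frac1n\sum_i\Big(Y_i-\sum_{j\ne i}W_{ij}Y_j\Big)^2,\qquad W_{ij}=\frac{K_t(X_i,X_j)}{\sum_{l\ne i}K_t(X_i,X_l)},\tag{4}$$

where we set $W_{ii}=0$.

Put $L=(\log n)^2$, and let $D(t)=E\sum_{i,j}W_{ij}^2\in[1,n]$ be the degrees of freedom. An *evaluation* is a request for one number $\partial^\alpha CV(t)$, where $\alpha$ is a multi-index with $|\alpha|\le2$. The answer may be any number whose error is at most

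$$\tau(t)=L^4\,D(t)^{1/2}/n.\tag{5}$$

Apart from the logarithmic factor, this is the sampling noise. Indeed, if the $Y_i$ are fair signs unrelated to the regressors, the cross term $2n^{-1}\sum W_{ij}Y_iY_j$ in (4) has standard deviation between $2D^{1/2}/n$ and $2(2D)^{1/2}/n$.

A *search* is a possibly randomized procedure that learns about the data only through evaluations. Each request may depend on all earlier answers, and computation between requests is unlimited. Grid, simplex, gradient, and Newton methods, with arbitrary restarts, can all be run in this way. A full gradient counts as $p$ evaluations.

We first describe a successful search. For $m\ge2$ define

$$\epsilon_m=(L^6/n)^{1/(m-1)},\qquad \pi_m=\min\{1/2,\ (pL\epsilon_m^2)^{-1}\}.$$

The search keeps a set $A$, initially empty, and runs rounds of orders $m=1,\dots,k$.

1. Every starting point has $t_s=n$ for $s\in A$, so that $\lambda_s$ is essentially 0. In a round of order 1 there is one starting point, and its other coordinates are 0. In a round of order $m\ge2$ there are $\lceil L\pi_m^{1-m}\rceil$ starting points, whose other coordinates independently equal $\epsilon_m$ with probability $\pi_m$ and 0 otherwise.
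2. Request the gradient at each starting point. Regressor $s$ *passes* if, at some starting point with $t_s=0$, the reported value of $\partial_sCV$ is below $-L^5/n$.
3. If any regressor passes, add one such regressor to $A$ and return to order 1. Otherwise go to the next order, stopping after order $k$.

**Theorem 2.1** *Assume (1) and (2), and let the order be at most $k$. With probability tending to 1, whatever answers are given within (5), the search stops with $A=\mathcal R$ after requesting at most*

$$(\log n)^C\max(1,\ p^{k-1}/n^2)$$

*gradients, where $C$ depends only on $k$.*

Cross-validating over the selected regressors then gives, with probability tending to 1, the same estimator as if $\mathcal R$ had been known. The relevant regressors may be dependent, and no regressor need be balanced.

Continuous regressors on $[0,1]$ can be grouped into dyadic bins during the search. Binning preserves the independence in (1). By martingale convergence, it also preserves the finitely many inequalities that bound the order, once the fixed bins are fine enough. The final fit can use the unbinned data.

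The next theorem shows that no search does substantially better. It applies to each regression function separately.

**Theorem 2.2** *Assume (1) and (2), and let the order be $k$. Let all regressors be independent fair signs, with the relevant ones placed in uniformly random positions. There are constants $v,C>0$, depending only on $c_0$ and the law of $(\bar X,Y)$, and a rule for answering requests within (5), such that the following holds for large $n$. If a search makes at most $N$ evaluations and returns $\hat t$, then*

$$ISE(\hat t)\ge v\quad\text{and}\quad CV(\hat t)\ge\inf_tCV(t)+v$$

*with probability at least $1-C(N+1)n^2(\log n)^r/p^k$. This remains true if the search knows the law of $(\bar X,Y)$.*

A search that identifies $\mathcal R$ can return bandwidths with $ISE\to0$. Hence, in this model with $n=p^a$, the number of gradients required is

$$p^{\max(0,\,k-1-2a)+o(1)}.$$

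In particular, no fixed polynomial budget suffices for all orders, even when $p$ is a small power of $n$.

The answers in theorem 2.2 are chosen adversarially within (5). The theorem therefore does not assert that a particular optimizer fails when run in exact arithmetic. Nor does it bound the work of methods that use the raw data: for large $k$, Valiant (2015) finds a pure $k$-fold interaction in time about $p^{0.8k}$.

## III. Algorithms Having Access to the Data

We now allow any algorithm. In the first result, $d_s$ in (3) is either $|x_s-x_s'|$, which gives the ordered kernel of Hall et al. (2007), or $(x_s-x'_s)^2$, which gives the Gaussian kernel.

The strong exponential time hypothesis (SETH) states that there is no $\eta>0$ such that satisfiability in $M$ variables can be decided in time $O(2^{(1-\eta)M})$ for every fixed clause width (Impagliazzo & Paturi, 2001).

**Theorem 3.1** *Given integer regressors, responses in $\{0,1\}$, and an integer $k$, it is NP-hard to distinguish between the following cases:*

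*(a) the infimum of $CV(t)$ over vectors $t$ with at most $k$ nonzero coordinates is 0;*

*(b) $CV(t)\ge n^{-3}$ for every $t\in[0,\infty)^p$.*

*Under SETH, for each fixed $k\ge2$ and all $\eta,C>0$, the cases cannot be distinguished in time $O(p^{k-\eta}n^C)$.*

Thus it is NP-hard to approximate the minimum within any factor. Case (b) covers all bandwidth vectors, so passing from subsets to continuous bandwidths offers no shortcut in the worst case.

The second result returns to kernel (3) and to random data satisfying (1). Fix $\theta\in(0,1)$. In the *parity model of order $k$*, $X$ consists of independent fair signs, $Y\in\{-1,1\}$, and $g(x)=\theta\prod_{s\in S}x_s$ for a random set $S$ of size $k$. The *sparse parity hypothesis* states that for every $C$ there is a $k$ for which no randomized algorithm with running time $p^C$ distinguishes this model from pure noise with advantage bounded away from 0.

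**Theorem 3.2** *Let $n=p^2$ and assume the sparse parity hypothesis. No polynomial-time algorithm has the following property for every $k$: in the parity model of order $k$, for all large $p$, it returns $\hat t$ with $CV(\hat t)\le\inf_tCV(t)+\theta^2/2$ with probability at least $1/2$.*

## APPENDIX

Constants $c,C$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-b})$ for every $b$, uniformly in the quantities held fixed. Polynomially many such events may be intersected.

We use two moment inequalities, both for $q\ge2$. Martingale differences $\xi_i$ satisfy $\|\sum\xi_i\|_q^2\le(q-1)\sum\|\xi_i\|_q^2$ (Rio, 2009). Suppose that $h_{ij}=h_{ij}(Z_i,Z_j)$ has conditional mean 0 given either argument. Applying Rio's inequality once and twice gives

$$\Big\|\sum_i\xi_i\Big\|_q\le\Big(q\sum_i\|\xi_i\|_q^2\Big)^{1/2},\qquad \Big\|\sum_{i\ne j}h_{ij}\Big\|_q\le2q\Big(\sum_{i\ne j}\|h_{ij}\|_q^2\Big)^{1/2}.\tag{A1}$$

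We take $q=L$ in (A1), since any variable is at most $3$ times its $L$-norm w.o.p.

Next, let $R$ be a function of independent observations, and let $R^{(l)}$ be its value when observation $l$ is replaced by an independent copy. Theorem 2 of Boucheron, Bousquet, Lugosi, and Massart (2005) and Jensen's inequality give

$$\|R-ER\|_q\le C\sqrt q\,\Big\|\Big\{\sum_l(R-R^{(l)})^2\Big\}^{1/2}\Big\|_q.\tag{A2}$$

### PROOF OF THEOREM 2.1

**Step (i): Preparations.** Draw the starting points in advance for every $A\subset\mathcal R$ and $m\le k$. They are independent of the data and polynomial in number. Put $k(\mathcal R)=\infty$. Fix $A$, and fix $m\le\min\{k,k(A)\}$. We show that w.o.p. no irrelevant regressor passes, and that some relevant regressor passes if $m=k(A)$.

By induction, the search then stays within $\mathcal R$, never goes beyond order $k(A)$, and stops at $\mathcal R$ after at most $(r+1)k$ rounds. The stated count follows from

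$$\pi_m^{1-m}\le2^{m-1}+(pL)^{m-1}L^{12}/n^2.$$

Write $\epsilon=\epsilon_m$, with $\epsilon_1=0$ and $0^0=1$. Put $\delta=1-e^{-\epsilon}$ and $\Delta=(L/n)^{1/2}$. Fix a starting point. By Chernoff's bound we may assume that $\sum_{s\notin A}t_s^2\le2/L$.

Let $\kappa_{ij}$ be the factor of $K_t(X_i,X_j)$ due to the irrelevant regressors, divided by its conditional mean given $X_i$. This division does not alter $W_{ij}$. The inequalities of Jensen and Hoeffding give $E\kappa_{ij}^q\le\exp\{q^2/(4L)\}$. Hence $\kappa_{ij}$ and $E(\kappa_{ij}|X_j)$ have bounded $L$-norms, and are bounded w.o.p.

Let $B$ be the set of $s\in\mathcal R\setminus A$ with $t_s>0$. Up to an additive error $e^{-n}$, which is absorbed in every remainder below, the relevant factor of the kernel is

$$\bar K(x,x')=I(x_A=x'_A)\prod_{s\in B}\{1-\delta d_s(x,x')\}.$$

Put $f(x)=E\bar K(x,X)$, so that $c\le f\le1$ on the support. By (A1), w.o.p.,

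$$W_{ij}=\{1+O(\Delta)\}\frac{\kappa_{ij}\bar K(X_i,X_j)}{nf(X_i)}\le\frac Cn,\tag{A3}$$

where the factor in braces depends only on $i$. In particular $D(t)\le C$ and $\tau(t)\le CL^4/n$.

The weights are confined to cells of $X_A$, so we may replace $Y$ by $e=Y-E(Y|X_A)$. For fixed $x'$, expand $\bar K(X,x')$ and $\bar K(X,x')/f(X)$ in powers of $\delta$. The coefficient of $\delta^a$ is a sum of functions, each depending on $X_A$ and at most $a$ further regressors. Such functions are orthogonal to $e$ when $a<k(A)$. Therefore

$$E\{e\bar K(X,x')\}=O(\epsilon^m),\qquad E\{e\bar K(X,x')/f(X)\}=O(\epsilon^m).\tag{A4}$$

Since $\epsilon^m=O(\Delta)$, (A1) shows that $\hat e_i=\sum_jW_{ij}e_j=O(\Delta)$ w.o.p. Finally, differentiation gives

$$\partial_sCV=\frac2n\sum_{i,j}M_{ij}\,d_s(X_i,X_j),\qquad M_{ij}=(e_i-\hat e_i)W_{ij}(e_j-\hat e_i).\tag{A5}$$

**Step (ii): Irrelevant regressors do not pass.** The rows of $M$ sum to 0, and $\sum M_{ij}^2\le C$ w.o.p. By (A3), its column sums are

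$$b_j=\frac{e_j}{n}\sum_{i\ne j}\frac{e_i\kappa_{ij}\bar K(X_i,X_j)}{f(X_i)}+O(\Delta).$$

These are $O(\Delta)$ w.o.p., by (A4) and by (A1) applied conditionally on $Z_j$.

Let $s$ be irrelevant with $t_s=0$. Then $(X_{is})_{i\le n}$ is independent of $M$. Let $\phi_i$ be the unit vector indicating the value of $X_{is}$, and let $\bar\phi=E\phi_i$. Since $d_s(X_i,X_j)=1-\langle\phi_i,\phi_j\rangle$,

$$\sum_{i,j}M_{ij}d_s(X_i,X_j)=-\sum_jb_j\langle\bar\phi,\phi_j-\bar\phi\rangle-\sum_{i,j}M_{ij}\langle\phi_i-\bar\phi,\phi_j-\bar\phi\rangle.$$

Applying (A1) conditionally on $M$, both sums are $O(L)$ w.o.p. The reported derivative is thus $O(L^4/n)$, and $s$ does not pass.

**Step (iii): A relevant regressor passes.** Let $m=k(A)$, choose a set $S$ attaining $k(A)$, and fix $s\in S$. For $m\ge2$, each starting point has $B=S\setminus\{s\}$ with probability at least $2^{-r}\pi_m^{m-1}$, so w.o.p. one of them does. For $m=1$ this is automatic. We work at that point.

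Put $\bar d(x)=E\{\bar K(x,X)d_s(x,X)\}/f(x)$ and

$$h(Z_i,Z_j)=e_ie_j\kappa_{ij}\bar K(X_i,X_j)\{d_s(X_i,X_j)-\bar d(X_i)\}/f(X_i).$$

Let $\beta(x)=E\{eI(X_{A\cup S}=x_{A\cup S})\}$, which is not identically 0. Expand the product in $\bar K$ and discard the terms orthogonal to $e$. This gives

$$E\{e\bar K(x,X)\}=0,\qquad E\{e\bar K(x,X)d_s(x,X)\}=-\delta^{m-1}\beta(x).$$

Since $f$ depends only on $x_{A\cup B}$,

$$Eh=-\delta^{m-1}\sum_{x_{A\cup S}}\beta(x)^2/f(x)\le-c\epsilon^{m-1}.$$

Both conditional means of $h$ have $L$-norm $O(\epsilon^{m-1})$. Given $Z_i$, this follows from the identities just obtained. Given $Z_j$, it follows from the expansion used for (A4), with $X_s$ counted as one further regressor. The Hoeffding decomposition and (A1) now give, w.o.p.,

$$n^{-2}\sum_{i\ne j}h(Z_i,Z_j)=Eh+O(\Delta\epsilon^{m-1}+L/n).$$

To connect this with (A5), put $\hat d_i=\sum_jW_{ij}d_s(X_i,X_j)$. Row $i$ of the double sum in (A5) equals

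$$(e_i-\hat e_i)\sum_jW_{ij}e_j\{d_s(X_i,X_j)-\hat d_i\}.$$

W.o.p., $\hat d_i=\bar d(X_i)+O(\Delta)$, and the sum over $j$ is $O(\Delta+\epsilon^{m-1})$. Replace $\hat d_i$ by $\bar d(X_i)$, drop $\hat e_i$, and drop the factor in braces in (A3). Each change costs $O(\Delta^2+\Delta\epsilon^{m-1})$ per row. Hence

$$\partial_sCV=2Eh+O(\Delta\epsilon^{m-1}+L/n)\le-cL^6/n,$$

and $s$ passes. ∎

### PROOF OF THEOREM 2.2

**Step (i): Preparations.** Multiply sign vectors coordinatewise, so that $K_t(x,x')$ is a function $K(xx')$. Put $\chi_U(x)=\prod_{s\in U}x_s$ and $h[U]=E\{h(X)\chi_U(X)\}$.

Choose a group $A$ of relevant regressors with $k(A)=k$, and condition on its positions. Call the positions of the other relevant regressors *hidden*. Put

$$g_A=E(Y|X_A),\qquad\mathcal U=\{U\not\subset A:g[U]\ne0\},\qquad 2v=\sum_{U\in\mathcal U}g[U]^2>0.$$

Each member of $\mathcal U$ contains at least $k$ hidden positions, so it equals any specified set with probability at most $Cp^{-k}$.

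We need the standard level inequality. Suppose that $E|h|\le1$ and $|h|\le n^2$, and let $Q=\sum_{|U|\le r}h[U]\chi_U$. Bonami's inequality states that $\|Q\|_q\le(q-1)^{r/2}\|Q\|_2$ (O'Donnell, 2014, chapter 9). With $q=\log n$, Hölder's inequality gives

$$\|Q\|_2^2=E(hQ)\le n^{2/q}q^{r/2}\|Q\|_2.$$

So $\|Q\|_2^2\le C(\log n)^r$. If $h$ does not depend on the hidden positions, it follows that

$$P\Big(\max_{U\in\mathcal U}|h[U]|>1/n\Big)\le Cn^2(\log n)^r/p^k.\tag{A6}$$

Fix a request $(t,\alpha)$, and let $V$ be the set of coordinates that occur in $\alpha$. We apply (A6) to three kinds of function.

1. Choose $b>0$ so that $w=\min(1,K/b)$ satisfies $nEw=L$. Take $(n/L)w\chi_{U'}$ for each $U'\subset A\cup V$.
2. For $m=n-1$ and $m=n$, take $\rho_m(\zeta)=mE\{K(\zeta_1)/\sum_{j\le m}K(\zeta_j)\mid\zeta_1=\zeta\}$, where the $\zeta_j$ are independent uniform sign vectors.
3. Take $C^{-1}\partial^\alpha h_t$, where $h_t(\zeta)=-2\rho_{n-1}(\zeta)+(n-1)(n-2)E(W_{12}W_{13}\mid X_2X_3=\zeta)$.

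The last function is admissible because $|\partial^\alpha W_{ij}|\le CW_{ij}$ for $|\alpha|\le2$. Call the hidden positions *good* for the request if $|h[U]|\le1/n$ for all these functions and all $U\in\mathcal U$. The probability that they are not good obeys (A6), with a larger $C$. In steps (ii) to (v) we fix good positions.

**Step (ii): The mean.** The weights $W_{1j}$ depend only on the offsets $X_1X_j$, which are independent of $X_1$. Expanding the square in (4) and averaging over $X_1$ gives

$$E\,CV(t)=EY^2\{1+D(t)/n\}+\sum_Ug[U]^2h_t[U].$$

Let $CV_0(t)$ be the same expression with the sum restricted to $U\subset A$. It does not depend on the hidden positions, and

$$|E\,\partial^\alpha CV(t)-\partial^\alpha CV_0(t)|\le C/n.\tag{A7}$$

**Step (iii): The effect of one observation.** For $z'=(x',y')$ define

$$\psi(x,z')=\big(\chi_U(xx'),\ y'\chi_U(xx')\big)_{U\subset V},\qquad\mu_i=\sum_jW_{ij}\psi(X_i,Z_j).$$

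Write $\langle\cdot\rangle$ for averaging with the weights of row $i$. Then $\partial_s\langle F\rangle=\frac12(\langle F\chi_s\rangle-\langle F\rangle\langle\chi_s\rangle)$, where $\chi_s=X_{is}X_{js}$. Consequently

$$T=n\,\partial^\alpha CV(t)=\sum_i\varphi(Y_i,\mu_i),$$

where $\varphi$ is one of finitely many fixed polynomials. Its gradient $\nabla\varphi(y,\mu)$ with respect to $\mu$ is affine in $y$.

Let $X'$ be uniform, put $Z^0=(X',g_A(X'))$, and define, for $z=(x,y)$,

$$
\begin{aligned}
\bar\mu(x)&=(n/L)E\{w(xX')\psi(x,Z^0)\},\\
G(z,z')&=\nabla\varphi\{y',\bar\mu(x')\}\cdot\{\psi(x',z)-\bar\mu(x')\},\\
\gamma(z)&=\varphi\{y,\bar\mu(x)\}+(n/L)E\{w(xX')G(z,Z^0)\}.
\end{aligned}
$$

The substitution $X'=x\zeta$ shows that $\bar\mu$ depends only on $x_A$. It also shows that $\gamma$ is a polynomial of degree at most 2 in $y$, whose bounded coefficients depend on $x$ only through $x_A$. Neither function depends on the hidden positions. We show that adding an observation $z$ to the sample changes $T$ by approximately $\gamma(z)$.

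Pool the sample with independent copies $Z'_1,\dots,Z'_n$. Put $\sigma^2=nEw^2\ge L^2/n$. For a pooled point $z$, define

$$\eta(z)^2=L\Big\{\sigma^2+\sum w(xx')^2\Big\},$$

where the sum is over the other pooled points. Write $\eta_i=\eta(Z_i)$. The following three statements hold for all pooled points, outside an event of probability $e^{-cL}$.

*First*, the sum of $w(xX_j)$ over the other sample points lies in $[L/2,2L]$, and the sum over all other pooled points is at most $4L$. This is Chernoff's bound.

*Second*, let $F(z,z')$ be $1$, a component of $\psi(x,z')$, or $G(z,z')$. Summing over the other sample points,

$$\sum_jw(xX_j)F(z,Z_j)=nE\{w(xX')F(z,Z^0)\}+O\{\eta(z)\}.\tag{A8}$$

To prove this, note that $F$ is affine in $y'$ and depends on $x'$ only through $x'_{A\cup V}$. Goodness therefore puts the conditional mean of the sum within $O(L/n)$ of the stated expectation. For independent centered $\xi_j$, the inequality $\exp(a-a^2/2)\le1+a+a^2/2$ gives

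$$E\exp\Big\{\lambda\sum\xi_j-\frac{\lambda^2}{2}\sum(\xi_j^2+E\xi_j^2)\Big\}\le1.$$

Given $z$, the centered summands in (A8) satisfy $\sum(\xi_j^2+E\xi_j^2)\le C\eta(z)^2/L$. Apply Markov's inequality to all dyadic $|\lambda|\in[n^{-2},n^2]$, and then choose $|\lambda|$ of order $L/\eta(z)$. This proves (A8). It remains valid if one term is omitted, since $w(xX_j)\le\eta(z)$.

*Third*,

$$\sum_z\eta(z)^2\le CLn\sigma^2.\tag{A9}$$

To see this, reveal the pooled points one at a time. The sum of $w^2$ between a new point and its predecessors has conditional mean at most $2\sigma^2$. On the first event it is at most $4L$. Truncate these sums at $4L$ and apply Chernoff's bound for adapted variables. Their total is at most $8n\sigma^2+4L^2$, except with probability $e^{-L}$. Since $L^2\le n\sigma^2$, (A9) follows.

Now delete observation $l$, and let $T^-$ and $\mu_i^-$ refer to the remaining sample. Insert $z\in\{Z_l,Z'_l\}$, call the resulting statistic $T^z$, and write $w_i=w(xX_i)$. The $i$th local average becomes

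$$\mu_i^-+\omega_i\{\psi(X_i,z)-\mu_i^-\},$$

where $\omega_i$ is the weight that row $i$ gives to $z$. By the first statement, $\omega_i\le w_i$. Moreover,

$$\mu_i^-=\bar\mu(X_i)+O(\eta_i),\qquad\omega_i=w_i/L+O(w_i\eta_i).\tag{A10}$$

If $\eta_i\ge1$, both bounds are trivial. If $\eta_i<1$, no kernel value in that row is truncated, so $K/b=w$ throughout the row, and (A10) follows from (A8). In the same way, the local average at $z$ is $\bar\mu(x)+O\{\eta(z)\}$.

Taylor's formula, the bound $w_i^2\le w_i\eta_i$, and (A8) with $F=G$ now give

$$
\begin{aligned}
T^z-T^-&=\varphi\{y,\bar\mu(x)\}+L^{-1}\sum_{i\ne l}w_iG(z,Z_i)+O\Big\{\eta(z)+\sum_{i\ne l}w_i\eta_i\Big\}\\
&=\gamma(z)+O\Big\{\eta(z)+\sum_{i\ne l}w_i\eta_i\Big\}.
\end{aligned}\tag{A11}
$$

**Step (iv): Concentration.** Put $R=T-\sum_l\gamma(Z_l)$. The pooled matrix of values of $w$, with zero diagonal, is symmetric and has row sums at most $4L$. Its operator norm is therefore at most $4L$. By (A9) and (A11),

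$$\sum_l(R-R^{(l)})^2\le CL^3n\sigma^2.$$

We next compare $n\sigma^2$ with $D(t)$. Consider a row whose values $w_{ij}=w(X_iX_j)$ sum to at most $2L$. If none is truncated, then $W_{ij}\ge w_{ij}/(2L)$. Otherwise the largest $W_{ij}$ is at least $1/(2L)$. In both cases

$$\sum_jW_{ij}^2\ge(2L)^{-3}\sum_{j\ne i}w_{ij}^2.$$

Taking expectations gives $n\sigma^2\le CL^3D(t)$.

The sum in (A2) is thus at most $CL^6D(t)$, except on an event of probability $e^{-cL}$, where it is at most $Cn^3$. Take $q=c'\log n$ with $c'$ small enough that this event contributes $O(1)$ to the norm. Markov's inequality at $\log n$ times the resulting bound gives, w.o.p.,

$$|R-ER|\le CL^{15/4}D(t)^{1/2}.\tag{A12}$$

Let $\nu$ list the sums $\sum_lI(X_{lA}=x_A)Y_l^a$, for all $x_A$ and $a=0,1,2$, each rounded to an integer. Then $\nu$ takes at most $n^C$ values and is independent of the hidden positions. It determines a number $\Gamma(\nu)$ within $C$ of $\sum_l\gamma(Z_l)$. Define the *blind answer* to the request as

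$$\partial^\alpha CV_0(t)+\Gamma(\nu)/n-E\gamma(Z_1).\tag{A13}$$

This formula does not involve the hidden positions. By (A7) and (A12), it is w.o.p. within $\tau(t)$ of $\partial^\alpha CV(t)$.

**Step (v): Good positions imply a poor fit.** Take $\alpha=0$. The difference $E\,CV(t)-Eu^2$ is the mean integrated squared error for $n-1$ observations. It is at least the integrated squared bias,

$$\sum_Ug[U]^2(1-\rho_{n-1}[U])^2\ge2v(1-1/n)^2.$$

By (A12) and Hoeffding's inequality for $\sum\gamma(Z_l)$, we have $CV(t)=E\,CV(t)+o(1)$ w.o.p. On the other hand, the cell means of $\bar X$ show that $\inf CV\le Eu^2+o(1)$ w.o.p. Hence $CV(t)\ge\inf CV+v$ w.o.p.

For $U\in\mathcal U$ we have $|E\hat g_t[U]|=|g[U]\rho_n[U]|\le1/n$. By the inequalities of Chernoff and Markov, w.o.p. each set $\{x:\sum_{j\ne l}w(xX_j)<1\}$ has measure at most $1/n$. Outside this set, an observation inserted at $x'$ has weight at most $w(xx')$. Replacing observation $l$ therefore changes $\hat g_t[U]$ by $O(L/n)$. Using (A2) as in step (iv), $\hat g_t[U]=o(1)$ w.o.p. Parseval's identity gives $ISE(t)\ge2v-o(1)$.

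**Step (vi): Adaptive searches.** Answer each request by (A13) if that answer is within tolerance, and exactly otherwise. Condition on the random choices of the search.

For each possible value of $\nu$, supplying only blind answers produces a deterministic list of at most $N$ requests and an output. Append the output to the list as a request with $\alpha=0$.

The realized $\nu$ is independent of the hidden positions. By (A6), these positions are good for every request on the realized list, except with probability $C(N+1)n^2(\log n)^r/p^k$.

Now consider all $n^C$ lists, and all requests on them for which the positions are good. For every $b$, the conclusions of steps (iv) and (v) hold for all these requests except with probability $(N+1)O(n^{-b})$. Since $p\le n^{c_0}$, this is absorbed in the preceding bound.

Outside these two events, the search receives only blind answers, follows the realized list, and returns an output to which step (v) applies. ∎

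### PROOF OF THEOREM 3.1

Take a formula in conjunctive normal form with $M$ variables and clauses of bounded width. Following Pătraşcu and Williams (2010), split the variables into $k$ nearly equal blocks. Create one regressor for each block and each assignment to that block, so that $p\le k2^{\lceil M/k\rceil}$. Let $J_1,\dots,J_k$ be the corresponding groups of regressors, and write $t(J)=\sum_{s\in J}t_s$.

For clause number $c$, create the following observations.

- One *test point* has $Y=0$ and all regressors equal to $5c$.
- For each assignment $\beta$ to the variables of the clause that satisfies it, two identical points have $Y=0$. Their regressors equal $5c+2$ on the set $I_\beta$ of regressors that conflict with $\beta$, and $5c$ elsewhere.
- For each $a\le k$, two identical points have $Y=1$. Their regressors equal $5c+1$ on $J_a$, and $5c$ elsewhere.

The sample size is polynomial in $M$.

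Suppose the formula is satisfiable, and select the $k$ regressors given by a satisfying assignment. Each observation agrees with some other observation on these regressors, and any two that agree have the same response. Let $t_s\to\infty$ on the selected regressors, with $t_s=0$ elsewhere. Then $CV(t)\to0$, which is case (a).

Conversely, suppose that $CV(t)<n^{-3}$ for some $t$. The fitted value at each test point is below $1/n$, so no point with $Y=1$ has the largest weight in its row. Points from other clauses differ from the test point by at least 3 in every coordinate, so they cannot outweigh its own points with $Y=1$. Each clause therefore has a satisfying $\beta$ with

$$2t(I_\beta)<t(J_a)\quad\text{for every }a.$$

If two of these assignments $\beta,\beta'$ disagreed on a variable in block $a$, we would have $J_a\subset I_\beta\cup I_{\beta'}$, contradicting this inequality. So they combine into a satisfying assignment. An unsatisfiable formula thus gives case (b).

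Clauses of width 3 with $k=M$ prove NP-hardness. For fixed $k\ge2$ we may assume $\eta\le1$. An algorithm with running time $O(p^{k-\eta}n^C)$ would then decide satisfiability in time $2^{(1-\eta/k)M}M^{O(1)}$ for every fixed width, contrary to SETH. ∎

### PROOF OF THEOREM 3.2

In the parity model, the cell means of $X_S$ give $\inf CV\le1-\theta^2+o_p(1)$. We show that pure noise gives $\inf CV\ge1-o_p(1)$.

Condition on the regressors, and note that $CV(t)\ge1-2Y'WY/n$. For a uniformly random subset $I$ of the observations,

$$Y'WY=4E_I\sum_{i\in I}Y_i\sum_{j\notin I}W_{ij}Y_j.$$

The inner sums are bounded by 1. For fixed $t$, the inequalities of Jensen and Hoeffding therefore give $E\exp(\lambda Y'WY)\le\exp(8\lambda^2n)$.

Each ratio $\log\{K_t(X_i,X_j)/K_t(X_i,X_l)\}$ is linear in $t$. Classify $t$ by comparing all these ratios with the numbers $a/n$, for integers $|a|\le n^2$. The resulting hyperplane arrangement has at most $n^{Cp}$ classes. Within a class, each row of $W$ varies by $O(1/n)$ in $\ell_1$ norm, so $Y'WY$ varies by $O(1)$. A union bound gives

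$$\sup_tY'WY=O_p\{(np\log n)^{1/2}\}=o_p(n).$$

Suppose an algorithm as in the theorem existed. Run it, compute $CV(\hat t)$ to within $\theta^2/10$, and declare the parity model if the result is below $1-\theta^2/4$. This test accepts the parity model with probability at least $1/2-o(1)$, and accepts pure noise with probability $o(1)$. Its running time is one polynomial for all $k$, contrary to the hypothesis. ∎

## REFERENCES

Abbe, E., E. Boix-Adserà, and T. Misiakiewicz, "SGD Learning on Neural Networks: Leap Complexity and Saddle-to-Saddle Dynamics," *Conference on Learning Theory* (2023).

Boucheron, S., O. Bousquet, G. Lugosi, and P. Massart, "Moment Inequalities for Functions of Independent Random Variables," *Annals of Probability* 33 (2005), 514–560.

Conn, D., and G. Li, "An Oracle Property of the Nadaraya-Watson Kernel Estimator for High-Dimensional Nonparametric Regression," *Scandinavian Journal of Statistics* 46 (2019); arXiv:1711.09200.

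Damian, A., J. D. Lee, and J. Bruna, "The Generative Leap: Sharp Sample Complexity for Efficiently Learning Gaussian Multi-Index Models," preprint (2025).

Hall, P., Q. Li, and J. S. Racine, "Nonparametric Estimation of Regression Functions in the Presence of Irrelevant Regressors," *Review of Economics and Statistics* 89 (2007), 784–789.

Impagliazzo, R., and R. Paturi, "On the Complexity of k-SAT," *Journal of Computer and System Sciences* 62 (2001), 367–375.

Joshi, N., T. Misiakiewicz, and N. Srebro, "On the Complexity of Learning Sparse Functions with Statistical and Gradient Queries," *Advances in Neural Information Processing Systems* (2024).

Kearns, M., "Efficient Noise-Tolerant Learning from Statistical Queries," *Journal of the ACM* 45 (1998), 983–1006.

Lafferty, J., and L. Wasserman, "Rodeo: Sparse, Greedy Nonparametric Regression," *Annals of Statistics* 36 (2008), 28–63.

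Liu, K., and F. Ruan, "A Self-Penalizing Objective Function for Scalable Interaction Detection," preprint (2020).

O'Donnell, R., *Analysis of Boolean Functions* (Cambridge University Press, 2014).

Pătraşcu, M., and R. Williams, "On the Possibility of Faster SAT Algorithms," *ACM-SIAM Symposium on Discrete Algorithms* (2010).

Rio, E., "Moment Inequalities for Sums of Dependent Random Variables under Projective Conditions," *Journal of Theoretical Probability* 22 (2009), 146–163.

Ruan, F., K. Liu, and M. I. Jordan, "Taming Nonconvexity in Kernel Feature Selection: Favorable Properties of the Laplace Kernel," arXiv:2106.09387 (2021).

Ruan, F., K. Liu, and M. I. Jordan, "A Compositional Kernel Model for Feature Learning," arXiv:2509.14158 (2025).

Valiant, G., "Finding Correlations in Subquadratic Time, with Applications to Learning Parities and the Closest Pair Problem," *Journal of the ACM* 62 (2015), article 13.
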